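# The Price of Discretizing Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward model can declare two responses equally good in two ways: by ignoring small reward gaps, or by discretizing its rewards. Viswanathan et al. (2026) score both options by the average of *discriminative ability* and *specificity*, and prove that discretization wins for binary utility under uniform or Gaussian noise. We ask how much the best discretization can lose. Suppose a prompt has $m$ utility levels and the raw reward scores $1-\ell$. For equally likely levels and arbitrary noise, we show that the worst-case loss of the best discretization is
$$(1+o(1))\,\min_{k\in\{1,2,\dots\}}\Big\{\frac{m\ell}{2k}+\frac{k-1}{2m}\Big\}\qquad\text{as }\ell\to0,\text{ uniformly in }m.$$
The loss can therefore grow by a factor of $m/2$, and it saturates at $\sqrt\ell$. For arbitrary level probabilities, the same formula holds up to a factor of 8. Under Gaussian noise with a large signal-to-noise ratio $\rho$, discretization changes from helpful to harmful at $\log m\sim(\sqrt2-1)\rho^2/4$. Clustering the rewards within large batches does not avoid the worst-case loss.

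## 1 Introduction

Viswanathan et al. (2026) observe that reward models are *oversensitive*: they separate responses of equal utility. Their remedy is to discretize the reward. Their theory compares this with reading the raw reward at a *tolerance* $\epsilon$, so that gaps of at most $\epsilon$ count as ties. With two utility levels, they prove that a midpoint threshold beats every tolerance below one utility unit. They expect this to carry over to more levels, but leave that case and unequal noise across levels untreated.

The two kinds of tie behave differently. A tolerance can tie $a$ with $b$, and $b$ with $c$, while preferring $c$ to $a$. A discretization cannot. When neighboring utility classes overlap, it must either cut through the overlap or merge the classes, and merges accumulate along a chain. **We show that making ties transitive has a price, and we compute it.**

The price appears at ordinary scales. With ten utility levels, a raw reward can score 99% while every discretization scores below 96% (§2.2). The price is also limited. Whatever the noise, the number of levels and their probabilities, some discretization has loss at most $5\sqrt\ell$ (§2.3). For equally likely levels we determine the worst case to first order, including its constant (§2.4). The factor $m/2$ in the answer equals one only for binary utility.

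The upper bounds come from rounding a response's win rate against a set of anchors (§3). We then return to the Gaussian model and the reward clustering algorithm of Viswanathan et al. (§4). Their Gaussian guarantee for midpoint thresholds already fails with three levels, and with enough levels no choice of thresholds restores it.

## 2 Problem Formulation

### 2.1 Raw Loss, Discretized Loss, and the Price Function

**Definitions.** Fix a prompt and a distribution $\mu$ over responses. A response $a$ has utility $u(a)\in\{1,\dots,m\}$, where $m\ge2$, and reward $r(a)\in\mathbb R$. Let $(U,R)$ and $(U',R')$ be the utilities and rewards of two independent responses. Write
$$w_i=P(U=i)>0,\qquad \kappa=P(U=U')=\sum_iw_i^2 .$$
We assume nothing about the law $P_i$ of the reward in class $i$. The prompt is *balanced* if every $w_i$ equals $1/m$.

At tolerance $\epsilon>0$, a pair is *tied* if $|R-R'|\le\epsilon$. The complements of specificity and discriminative ability are
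$$\alpha=P(|R-R'|>\epsilon\mid U=U'),\qquad \beta=P(R'\le R+\epsilon\mid U<U').$$
The *loss* at this tolerance is $(\alpha+\beta)/2$, which is $1-T_r(\epsilon)$ in the notation of Viswanathan et al. Let $L_{\rm raw}$ be its infimum over $\epsilon$. By right-continuity, allowing $\epsilon=0$ changes nothing.

For independent $R_i,R_i'\sim P_i$ and $R_j\sim P_j$ with $i<j$, we also write
$$\alpha_i=P(|R_i-R_i'|>\epsilon),\qquad\beta_{ij}=P(R_j\le R_i+\epsilon).$$

A *discretization* is a nondecreasing map $g:\mathbb R\to\mathbb Z$. It *merges* a pair if $g(R)=g(R')$ and *splits* it otherwise. Its errors are
$$\alpha_g=P(g(R)\ne g(R')\mid U=U'),\qquad \beta_g=P(g(R')\le g(R)\mid U<U').$$
Put $L(g)=(\alpha_g+\beta_g)/2$ and $L_{\rm disc}=\inf_gL(g)$. A constant $g$ shows that $L_{\rm disc}\le1/2$. Since $g$ never reverses a pair,
$$\alpha_g\le\alpha+\frac{P(U=U',\text{ tied, split})}{\kappa},\qquad \beta_g\le\beta+\frac{P(U\ne U',\text{ untied, merged})}{1-\kappa}.\tag{1}$$
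Our discretizations will be random. A bound on the expected loss is met by some realization, so it also bounds $L_{\rm disc}$.

Finally, define the *price function*
$$\Psi(m,\ell)=\min_{k\in\{1,2,\dots\}}\Big\{\frac{m\ell}{2k}+\frac{k-1}{2m}\Big\}.$$
Think of $k$ as the number of levels per bin. The first term pays for cuts and the second for merges.

**Proposition 2.1.** *We have $\Psi(m,\ell)=\sqrt\ell\,F(m\sqrt\ell)$, where $F$ is nondecreasing, $F(x)=x/2$ for $x\le\sqrt2$, and $F(x)\to1$ as $x\to\infty$. In particular,*
$$\min\{m\ell/2,\sqrt{\ell/2}\}\le\Psi(m,\ell)\le\sqrt\ell .$$

**Proof.** Here $F(x)=\min_k\{x/(2k)+(k-1)/(2x)\}$. The $k$th term is the smallest when $k(k-1)\le x^2\le k(k+1)$. It is nondecreasing on that range and equals $\sqrt{k/(k+1)}$ at the right endpoint. ∎

### 2.2 Every discretization of an accurate reward model can be much less accurate

**Proposition 2.2.** *If $0<m\ell\le2/3$, there is a balanced prompt with $m$ levels whose loss at tolerance $1$ is at most $\ell$, and for which every $g:\mathbb R\to\mathbb Z$, monotone or not, satisfies*
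$$L(g)\ \ge\ \Lambda(m,\ell):=(1-m\ell)^2\,\frac m{m-1}\Big(\Psi(m,\ell)-\frac\ell2\Big).$$
*If also $m^2\ell\le2$, then $\Lambda(m,\ell)=(1-m\ell)^2\,m\ell/2$.*

**Proof.** Let $q=m\ell/2$ and $z_i=i-1+i/(m+1)$. Give class $i$ the rewards $i-1,\ z_i,\ i$ with probabilities $q,\ 1-2q,\ q$.

First consider the raw reward at $\epsilon=1$. Each class has diameter 1, so $\alpha=0$. Since $z_{i+1}-z_i>1$, a pair from classes $i$ and $i+1$ is an error exactly when one of its rewards equals $i$. Hence $\beta_{i,i+1}=2q-q^2$. Also $\beta_{i,i+2}=q^2$, and the other $\beta_{ij}$ vanish. So $\beta\le2q(m-1)/\binom m2=2\ell$.

Now consider $g$. Call $i<m$ a *break* if $g(z_i)\ne g(z_{i+1})$. There are two cases at a break.

- Suppose $g(i)$ equals one of these labels, say $g(z_i)$. Then the rewards $i$ and $z_{i+1}$ of class $i+1$ are split. Also, the reward $z_i$ of class $i$ is merged with the reward $i$ of class $i+1$. These pairs contribute $2q(1-2q)/m+q(1-2q)/\binom m2=2q(1-2q)/(m-1)$ to $\alpha_g+\beta_g$.
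- Suppose $g(i)$ equals neither label. Then both classes are split. This contributes $4q(1-2q)/m$, which is at least as much.

Different breaks use different pairs. The breaks divide the levels into $b$ runs, of lengths $n_1,\dots,n_b$, and the points $z_i$ within a run are merged. Therefore
$$2L(g)\ge\frac{(1-2q)^2}{m-1}\Big[2q(b-1)+\sum_j\frac{n_j(n_j-1)}m\Big]
=\frac{(1-m\ell)^2}{m-1}\Big[\sum_jn_j\Big(\frac{m\ell}{n_j}+\frac{n_j-1}m\Big)-m\ell\Big].$$
Each inner parenthesis is at least $2\Psi(m,\ell)$, and $\sum_jn_j=m$. ∎

Taking $m=10$ and $\ell=0.01$ gives $L_{\rm disc}\ge0.0405$, which is the example in §1.

The construction has the form $R=U-\frac12+\eta$ with $|\eta|\le\frac12$. Under the strict bound $|\eta|<\frac12$ used by Viswanathan et al., midpoint thresholds are perfect for every $m$. Letting neighboring classes touch is thus enough to produce the full price.

### 2.3 There exists a discretization that loses at most a square root

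**Theorem 2.3.** *For every prompt,*
$$L_{\rm disc}\ \le\ \min\big\{3m\,L_{\rm raw},\ 5\sqrt{L_{\rm raw}}\big\}\ \le\ 8\,\Psi(m,L_{\rm raw}).$$

**Proof.** The second inequality follows from Proposition 2.1. The square-root bound uses the construction in §3 and is proved in Appendix A. Here we prove the linear bound.

Fix $\epsilon$. For a response $a$, define its *zone* and the *foreign mass* in that zone by
$$N(a)=[r(a)-\epsilon,\ r(a)+\epsilon],\qquad e(a)=P\big(U\ne u(a),\ R\in N(a)\big).$$
Then
$$\int e\,d\mu=P(U\ne U',\text{ tied})\le(1-\kappa)\beta.\tag{2}$$

Draw one response $a_i$ from each class, and *retain* class $i$ if $e(a_i)\le w_i$. Process the retained classes in order of decreasing $w_i$. Each claims the unclaimed part of $N(a_i)$ as a bin. This part is an interval, because all zones have the same length. Cut the rest of the line along a grid of width $\epsilon$, and number the bins from left to right.

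An untied pair can be merged only inside a retained zone. Pairs of unequal utility in that zone have probability at most $2w_ie(a_i)+e(a_i)^2\le3w_ie(a_i)$. By (1) and (2), $\mathbb E\beta_g\le4\beta$.

A pair in class $j$ can be split for only three reasons.

- Class $j$ is not retained. By Markov's inequality and (2), the total probability of such pairs is at most $\sum_jw_j\,\mathbb Ee(a_j)\le(1-\kappa)\beta$.
- One member lies outside $N(a_j)$. The total is at most $2\sum_jw_j^2\alpha_j=2\kappa\alpha$.
- One member lies in $N(a_i)$ for an earlier class $i$. Since $w_j^2\le w_iw_j$, the total is at most $P(U\ne U',\text{ tied})\le(1-\kappa)\beta$.

As $\kappa\ge1/m$, we get $\mathbb E\alpha_g\le2\alpha+2(m-1)\beta$. Hence $\mathbb E(\alpha_g+\beta_g)\le(2m+2)(\alpha+\beta)\le3m(\alpha+\beta)$. ∎

### 2.4 For balanced prompts, the price function is asymptotically exact

Matching Proposition 2.2 takes two finer bounds, one for few levels and one for many. In both, the prompt is balanced with $m$ levels, some tolerance has loss at most $\ell$, and $0<\gamma\le1/4$.

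**Proposition 2.4.** *If $m^2\ell<\gamma^2$, then*
$$L_{\rm disc}\le\frac{1+\gamma}{1-2\gamma}\cdot\frac{m\ell}2.$$

**Proposition 2.5.** *For every integer $k\ge1$,*
$$L_{\rm disc}\le\frac1{1-\gamma}\cdot\frac{m\ell}{2k}+\frac{k-1}{2(m-1)}+\frac{17\ell}{\gamma^2}+\frac8{\gamma^4}\Big(\frac{m\ell}k\Big)^2.$$

The proofs are in Appendices B and C.

**Theorem 2.6.** *Let $W(m,\ell)$ be the supremum of $L_{\rm disc}$ over balanced prompts that have at most $m$ levels and have loss at most $\ell$ at some tolerance. Then*
$$\lim_{\ell\to0}\ \sup_{m\ge2}\ \Big|\frac{W(m,\ell)}{\Psi(m,\ell)}-1\Big|=0.$$
*In particular, $W(m,\ell)\sim m\ell/2$ for fixed $m$, and $\sup_mW(m,\ell)\sim\sqrt\ell$.*

**Proof.** First consider the upper bound. Since $\Psi$ is nondecreasing in $m$, it suffices to treat prompts with exactly $m$ levels. Apply Proposition 2.5 with the $k$ that attains $\Psi=\Psi(m,\ell)$. We have $m\ell/k\le2\Psi$, and Proposition 2.1 gives $\Psi\le\sqrt\ell$ and $\ell/\Psi\le2/m+\sqrt{2\ell}$. So
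$$\frac{L_{\rm disc}}\Psi\le\max\Big\{\frac1{1-\gamma},\frac m{m-1}\Big\}+\frac{17}{\gamma^2}\Big(\frac2m+\sqrt{2\ell}\Big)+\frac{32\sqrt\ell}{\gamma^4}.$$
Given $\delta>0$, choose $\gamma$ with $(1+\gamma)/(1-2\gamma)\le1+\delta/2$. There is then an $M$ such that the right side is at most $1+\delta$ for all $m\ge M$ and all small $\ell$. For $m<M$ and $\ell<\gamma^2/M^2$, we have $\Psi=m\ell/2$, and Proposition 2.4 gives the same bound.

Now consider the lower bound. Apply Proposition 2.2 with $m'=\min\{m,\lfloor\ell^{-3/4}\rfloor\}$ levels. If $m'^2\ell\le2$, then $\Lambda(m',\ell)=(1-m'\ell)^2\Psi(m',\ell)$. Otherwise $\Psi(m',\ell)\ge\sqrt{\ell/2}$. In both cases,
$$W(m,\ell)\ge(1-\ell^{1/4})^2\big(1-\sqrt{\ell/2}\big)\,\Psi(m',\ell).$$
Finally, $\Psi(m',\ell)/\Psi(m,\ell)\ge F(\lfloor\ell^{-3/4}\rfloor\sqrt\ell)$, which tends to 1. ∎

### 2.5 Related formulations

The metrics and the comparison between tolerances and thresholds come from Viswanathan et al. (2026), the closest prior work. A tolerance induces a *semiorder*, and the intransitivity of its ties goes back to Luce (1956).

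Reductions from ranking to classification also turn inconsistent comparisons into an order. Balcan et al. (2007) sort by the number of wins. Ailon and Mohri (2008) use QuickSort and increase the expected misranking loss by a factor of at most 2. Their losses do not charge for separating equally good items. Proposition 2.2 shows that no constant factor is possible once specificity has the same weight as discriminative ability.

Random pivots give constant-factor algorithms for unweighted correlation clustering (Ailon et al., 2008), and Gionis et al. (2006) use them for rankings with ties. The linear bound in Theorem 2.3 adapts this idea. Jafarov et al. (2020) allow unequal error weights and obtain an approximation factor logarithmic in the weight ratio. Their benchmark is the best clustering of the given labels, whereas ours is the accuracy of the labels themselves against the true utility.

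For integers $k\ge1$, Alon and Yuster (1995) prove that $P(|R-R'|\le k\epsilon)\le(2k-1)P(|R-R'|\le\epsilon)$. Combined with a randomly shifted grid, this gives loss $O(\sqrt{\ell+\kappa})$, which does not vanish as the reward model improves. Theorem 2.3 removes the $\kappa$. Pivots, win counts and random shifts are all borrowed tools. To our knowledge, the square-root bound, the sharp price function and the Gaussian transition in §4.1 are new.

## 3 Discretization via *Anchor Rounding*

A fixed grid ignores where cuts are expensive. We instead score each reward against a set of anchors, giving more weight to anchors whose zones are cheap to cut along. We then round the score.

**Discretization as Rounding.** For a closed interval $Z$, let $h_Z(t)$ be $0$, $\frac12$ or $1$ according as $t$ lies below, inside or above $Z$. This records a loss, a tie or a win against $Z$. If $Z$ has length at least $\epsilon$, the members of a tied pair cannot lie on opposite sides of it. So for a tied pair $t,t'$,
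$$|h_Z(t)-h_Z(t')|=\tfrac12\,\mathbf 1\{\text{exactly one of }t,t'\text{ is in }Z\}.\tag{3}$$
Throughout, $V$ is uniform on $[0,1)$. For real $s,s'$,
$$P(\lfloor s+V\rfloor=\lfloor s'+V\rfloor)=(1-|s-s'|)_+.\tag{4}$$

**Weighting the Anchors.** Let $\mu_i(I)=P(U=i,R\in I)$. For a response $a$, define
$$n_i(a)=\mu_i(N(a)),\qquad o_i(a)=\mu_i\{t:\epsilon<|t-r(a)|\le2\epsilon\},\qquad\chi(a)=2\sum_in_i(a)o_i(a).$$
The *cut cost* $\chi(a)$ bounds the probability that a pair has equal utility, is tied, and has exactly one member in $N(a)$.

Fix a set $J$ of levels and a number $\delta>0$. Write $\int_J$ for integration over responses with utility in $J$. Set
$$\lambda(a)=\frac{2\sqrt{\kappa/(1-\kappa)}}{\sqrt{\chi(a)}+\delta},\qquad S(t)=\int_J\lambda(a)\,h_{N(a)}(t)\,d\mu(a),\qquad g(t)=\lfloor S(t)+V\rfloor.$$

**Proposition 3.1.** *Let $H=\int_J\sqrt\chi\,d\mu$. With probabilities taken over $V$ as well,*
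$$\frac{P(U=U',\text{ tied, split})}\kappa+\frac{P(U,U'\in J,\text{ untied, merged})}{1-\kappa}\le\frac{2(H+\delta)}{\sqrt{\kappa(1-\kappa)}}.$$

**Proof.** By (3) and (4), the first term is at most $\frac1{2\kappa}\int_J\lambda\chi\,d\mu\le H/\sqrt{\kappa(1-\kappa)}$.

For the second term, define the measure $\nu(I)=\int_J\lambda(a)\mathbf 1\{r(a)\in I\}\,d\mu(a)$ and the symmetric kernel
$$Q(t,t')=\mathbf 1\{|t-t'|>\epsilon\}\,(1-|S(t)-S(t')|)_+.$$
Suppose $t'>t+\epsilon$. Every anchor $a$ with reward in $(t+\epsilon,t']$ has $h_{N(a)}(t)=0$ and $h_{N(a)}(t')\ge\frac12$. Hence $S(t')-S(t)\ge\frac12\nu((t+\epsilon,t'])$.

The set of $t'>t+\epsilon$ with $\nu((t+\epsilon,t'])\le s$ has $\nu$-measure at most $s$. Therefore
$$\int_{t'>t+\epsilon}Q(t,t')\,d\nu(t')\le\int_0^\infty(1-s/2)_+\,ds=1.$$
The same bound holds to the left of $t$. Now use $2\le\lambda(a)/\lambda(b)+\lambda(b)/\lambda(a)$ and symmetry, as in the Schur test:
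$$\int_J\!\int_JQ(r(a),r(b))\,d\mu(b)\,d\mu(a)\le\int_J\frac1{\lambda(a)}\int Q(r(a),t')\,d\nu(t')\,d\mu(a)\le2\int_J\frac{d\mu}\lambda.$$
By (4), the left side is the probability in the second term. That term is thus at most $(H+\delta)/\sqrt{\kappa(1-\kappa)}$. ∎

## 4 Case Studies

### 4.1 Under Gaussian noise, enough levels reverse the benefit of discretization

Extend the Gaussian model of Viswanathan et al. to $m$ equally likely levels, so that $R=U+\eta$ with independent noise $\eta\sim\mathcal N(0,1/\rho^2)$. For $m=2$, they show that the midpoint threshold beats every tolerance $\epsilon<1$ at every $\rho$.

This fails for $m=3$. At $\rho=2$, evaluating the normal distribution function gives:

| Method | Discrim. | Specif. | Avg. |
|---|---|---|---|
| Midpoint thresholds | 0.813 | 0.661 | 0.737 |
| Raw, $\epsilon=0.9$ | 0.684 | 0.797 | **0.741** |

Optimizing both the thresholds and the tolerance reveals a sharp transition.

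**Theorem 4.1.** *Let $\rho\to\infty$ with $m\ge2$ and $(\log m)/\rho^2\to\xi\in[0,\infty)$. Then*
$$-\frac{\log L_{\rm disc}}{\rho^2}\to\max\Big\{\frac18,\ \frac1{16}+\frac\xi2\Big\},\qquad-\frac{\log L_{\rm raw}}{\rho^2}\to\begin{cases}(\frac14+\xi)^2,&\xi\le\frac14,\\ \xi,&\xi\ge\frac14.\end{cases}$$
*Hence $L_{\rm disc}/L_{\rm raw}\to0$ if $\xi<(\sqrt2-1)/4$, and $L_{\rm disc}/L_{\rm raw}\to\infty$ if $\xi>(\sqrt2-1)/4$.*

*For fixed $\rho\ge2$ and $m\to\infty$, we have $L_{\rm disc}=\Theta(m^{-1/2})$ and $L_{\rm raw}=O(\sqrt{\log m}/m)$.*

The proof is in Appendix D. For $\xi<1/4$, the raw exponent is attained at $\epsilon=\frac12+2\xi<1$, so the reversal occurs within the range of tolerances that Viswanathan et al. consider. The last claim shows that Gaussian noise alone forces the exponent $1/2$ in Theorem 2.3.

### 4.2 Reward clustering pays the same price on large batches

Reward clustering chooses new bins for each batch, so it is not a fixed map $g$. Define a *batch rule* to be any procedure that assigns integers to $n$ independent responses, using their rewards and independent randomness. Its loss is evaluated on a uniformly random pair of distinct responses from the batch. This covers reward clustering whenever the dropout noise has the same law for all responses.

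**Proposition 4.2.** *On the prompt of Proposition 2.2, for every $\delta\in(0,1)$, every batch rule has loss at least*
$$(1-\delta)^2\big(1-(2m+1)e^{-\delta^2n\ell/4}\big)\,\Lambda(m,\ell).$$

**Proof.** Given the rewards, the utilities are independent, and each depends only on its own reward. So the loss is the expectation of a nonnegative function $f$ of a pair's two rewards and the sign of its label difference. The function $f$ is the same for fixed maps and for batch rules.

The reward takes $2m+1$ values $t$, each with probability $p_t\ge\ell/2$. By the Chernoff bound, every $t$ occurs at least $(1-\delta)np_t$ times, except with probability at most $(2m+1)e^{-\delta^2n\ell/4}$.

Fix such a batch and its labels. For each $t$ independently, let $g(t)$ be the label of a uniformly chosen response with reward $t$. The average of $f$ over the batch is at least
$$(1-\delta)^2\ \mathbb E_g\sum_{t\ne t'}p_tp_{t'}\,f\big(t,t',\operatorname{sgn}(g(t')-g(t))\big).$$
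The proof of Proposition 2.2 counted only pairs with distinct rewards, so the sum is at least $\Lambda(m,\ell)$ for every $g$. ∎

## 5 Limitations

We prove the sharp constant only for balanced prompts. For arbitrary level probabilities, we place the worst case between $(1-o(1))\Psi$ and $8\Psi$ and do not close this gap.

Our discretizations use the joint law of utility and reward, so they describe what thresholds can achieve and leave their estimation open. Discriminative ability is measured over all pairs of unequal utility, and restricting it to adjacent levels would be a different problem.

Proposition 4.2 requires large batches and says nothing about groups of eight rollouts. Finally, our results concern pairwise metrics. They do not contradict the training gains that Viswanathan et al. report.

## 6 Conclusion

Discretization makes ties transitive, and the cost of doing so depends on the number of utility levels. For accurate reward models on balanced prompts, the worst case multiplies the loss by $m/2$ when levels are few and takes its square root when they are many. Binary utility is the only case in which this cost vanishes to first order. When utility is finely graded, a tuned tolerance is a baseline that even the best discretization may fail to match.

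## A Proof of Theorem 2.3 (The square-root bound)

Fix $\epsilon$ and let $\ell=(\alpha+\beta)/2$. We first bound the quantity $H$ from Proposition 3.1.

**Proposition A.1.** *Let $\kappa_J=\sum_{i\in J}w_i^2$. Then $H\le\sqrt{2\kappa_J\kappa\alpha}+\sqrt{7\kappa(1-\kappa)\beta}$.*

**Proof.** Write $\chi=\chi_0+\chi_1$, where $\chi_0(a)$ is the term with $i=u(a)$. Then $\sqrt\chi\le\sqrt{\chi_0}+\sqrt{\chi_1}$.

*First term.* For $a$ in class $i$, we have $\chi_0(a)\le2w_i\,\mu_i(N(a)^c)$. This bound has mean $2w_i^2\alpha_i$ within the class. By Jensen and Cauchy–Schwarz,
$$\int_J\sqrt{\chi_0}\,d\mu\le\sum_{i\in J}w_i\sqrt{2w_i^2\alpha_i}\le\sqrt{2\kappa_J\kappa\alpha}.$$

*Second term.* Note that $e(a)=\sum_{i\ne u(a)}n_i(a)$, so $\chi_1=0$ wherever $e=0$. By Cauchy–Schwarz and (2), it suffices to prove $\int\chi_1/e\,d\mu\le7\kappa$, with $0/0=0$.

Partition the line into cells $I=[j\epsilon,(j+1)\epsilon)$, and let $I^+=[(j-2)\epsilon,(j+3)\epsilon)$. Put
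$$v_I=\Big(\sum_i\mu_i(I^+)^2\Big)^{1/2},\qquad M_I=\max_i\mu_i(I),\qquad p_I=P(R\in I).$$
Each point lies in five of the sets $I^+$, so $\sum_Iv_I^2\le5\kappa$. Also $\sum_IM_I^2\le\kappa$.

If $r(a)\in I$, then $I\subset N(a)$ and $n_i(a)+o_i(a)\le\mu_i(I^+)$. Hence
$$\chi_1(a)\le v_I^2/2\qquad\text{and}\qquad\chi_1(a)\le2v_I\,e(a).$$

If $M_I\le p_I/2$, then $e\ge p_I/2$ throughout the cell. By the first bound, the cell contributes at most $v_I^2$ to the integral.

Otherwise one class holds a majority of the cell. By the second bound, that class contributes at most $2v_IM_I\le v_I^2/2+2M_I^2$. The other responses have mass at most $p_I/2$ and satisfy $e\ge p_I/2$, so they contribute at most $v_I^2/2$.

Every cell therefore contributes at most $v_I^2+2M_I^2$, and the total is at most $7\kappa$. ∎

We now finish the proof, letting $\delta\to0$ in Proposition 3.1.

**Case 1: $\kappa\le1/2$.** Take $J$ to be all levels, so that $\kappa_J\le1-\kappa$. By (1), the two propositions and Cauchy–Schwarz,
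$$2L_{\rm disc}\le\alpha+\beta+2\sqrt{2\alpha}+2\sqrt{7\beta}\le2\ell+6\sqrt{2\ell}.$$

**Case 2: $\kappa>1/2$.** Let $j$ be the heaviest class and put $w=w_j\ge\kappa$. Take $J$ to be all the other levels. Then $\kappa_J\le w(1-w)\le(1-\kappa)/2$, so the bound in Proposition 3.1 is at most $2\sqrt\alpha+2\sqrt{7\beta}$ in the limit.

Draw an independent response $a$ from class $j$, and use the discretization $g+2h_{N(a)}$. It splits a pair exactly when $g$ or $h_{N(a)}$ does. Two contributions to (1) remain.

First, the extra anchor splits tied pairs of equal utility. Since $\chi(a)\le2w[\mu_j(N(a)^c)+e(a)]$,
$$\mathbb E\chi(a)\le2w^2\alpha_j+2P(U=j,\ U'\ne j,\text{ tied})\le2\kappa\alpha+(1-\kappa)\beta.$$
After division by $\kappa$, this adds at most $2\alpha+\beta$.

Second, Proposition 3.1 does not count merged pairs with $U=j$ and $U'\ne j$. Such a pair must have $R\notin N(a)$ or $R'\in N(a)$. Counting both orders, these pairs add at most
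$$\frac{2w(1-w)\alpha_j+2P(U=j,\ U'\ne j,\text{ tied})}{1-\kappa}\le\alpha_j+\beta\le2\alpha+\beta,$$
where we used $\alpha_j\le\kappa\alpha/w^2\le2\alpha$. Altogether,
$$2L_{\rm disc}\le5\alpha+3\beta+2\sqrt\alpha+2\sqrt{7\beta}\le10\ell+8\sqrt\ell.$$

If $\ell\le1/100$, both cases give $L_{\rm disc}\le5\sqrt\ell$. Otherwise $L_{\rm disc}\le1/2\le5\sqrt\ell$. Taking the infimum over $\epsilon$ completes the proof. ∎

## B Proof of Proposition 2.4 (Few levels cost a factor of $m/2$)

For a balanced prompt, $\alpha$ is the average of the $\alpha_i$ and $\beta$ is the average of the $\beta_{ij}$. Choose quantiles $s_i\le t_i$ with
$$P(R_i<s_i)\le\gamma\le P(R_i\le s_i),\qquad P(R_i>t_i)\le\gamma\le P(R_i\ge t_i).$$
Call $I_i=[s_i,t_i]$ the *core* of class $i$, and call the class *tight* if $t_i-s_i\le\epsilon$. A class that is not tight has $\alpha_i\ge2\gamma^2$. Similarly, if $i<j$ and $s_j\le t_i+\epsilon$, then $\beta_{ij}\ge\gamma^2$.

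Under the hypothesis, every $\alpha_i$ and $\beta_{ij}$ is at most $m^2\ell<\gamma^2$. So all classes are tight, and the cores appear in order with gaps greater than $\epsilon$. In particular, the raw reward makes no error on a pair of core responses.

Draw an anchor $A_i$ from $P_i$ conditioned on $I_i$. Let $g$ be one of the following maps, each with probability $1/2$:
$$g^+(t)=1+\#\{i<m:t>A_i+\epsilon\},\qquad g^-(t)=1+\#\{i>1:t\ge A_i-\epsilon\}.$$
Both equal $j$ on $I_j$. We compare the raw and discretized errors one response at a time.

**The discretized cost.** For a reward $t$ in class $j$, put
$$C_g(j,t)=(m-1)\mathbf 1\{g(t)\ne j\}+|g(t)-j|.$$
For fixed $g$, let $e_j=P(g(R_j)\ne j)\le2\gamma$. Then $\binom m2\alpha_g\le(m-1)\sum_je_j$.

For $i<j$, the event $g(R_j)\le g(R_i)$ implies that $g(R_j)\le i$, or $g(R_i)\ge j$, or both labels are wrong. The last event has probability $e_ie_j\le\gamma(e_i+e_j)$. Summing over pairs,
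$$\binom m2\beta_g\le\sum_j\mathbb E|g(R_j)-j|+\gamma(m-1)\sum_je_j.$$
Therefore
$$\binom m2(\alpha_g+\beta_g)\le(1+\gamma)\sum_j\mathbb E\,C_g(j,R_j).\tag{5}$$

**The raw cost.** Put $C_r(j,t)=(m-1)\mathbf 1\{|t-A_j|>\epsilon\}+v$, where
$$v=\#\{i>j:t\ge A_i-\epsilon\}+\#\{i<j:t\le A_i+\epsilon\}.$$
An erroneous pair has at most one member in its own core, and each core has probability at least $1-2\gamma$. Hence
$$\alpha_j\ge2(1-2\gamma)P(|R_j-A_j|>\epsilon),$$
$$\beta_{ij}\ge(1-2\gamma)\big[P(R_j\le A_i+\epsilon)+P(A_j\le R_i+\epsilon)\big].$$
Summing gives
$$(1-2\gamma)\sum_j\mathbb E\,C_r(j,R_j)\le\binom m2(\alpha+\beta).\tag{6}$$

**Comparing the costs.** We claim that $C_{g^+}+C_{g^-}\le mC_r$ pointwise. By reflection, assume $t\ge A_j$. Then $g^-(t)=j+v$ and $0\le g^+(t)-j\le\min\{v+1,m-1\}$.

- If $t\le A_j+\epsilon$, then $C_{g^+}=0$ and $C_{g^-}\le mv=mC_r$.
- If $t>A_j+\epsilon$ and $m\ge3$, then $C_{g^-}\le C_r$ and $C_{g^+}\le C_r+1\le2C_r$.
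- If $t>A_j+\epsilon$ and $m=2$, then $C_{g^+}+C_{g^-}\le2+2v=2C_r$.

Averaging (5) over $g$ and applying (6) gives
$$\mathbb E(\alpha_g+\beta_g)\le\frac{1+\gamma}{1-2\gamma}\cdot\frac m2(\alpha+\beta).\qquad∎$$

## C Proof of Proposition 2.5 (Rounding $k$ levels at a time)

Use the quantiles $s_i,t_i$ and the notion of a tight class from Appendix B. Now at most $m\alpha/(2\gamma^2)$ classes fail to be tight. For each tight class, let $Z_i=[t_i-\epsilon,\ s_i+\epsilon]$, which has length at least $\epsilon$. Define
$$S(t)=\tfrac12+\sum_{i\text{ tight}}h_{Z_i}(t),\qquad g(t)=\lfloor S(t)/k+V\rfloor.$$

**Splitting.** Let $p_{ij}=P_j(Z_i)$ if class $i$ is tight, and $p_{ij}=0$ otherwise. By (1), (3) and (4),
$$\mathbb E\alpha_g\le\alpha+\frac1{mk}\sum_{i,j}p_{ij}(1-p_{ij}).$$

For a tight class, $\gamma P(R_i>s_i+\epsilon)\le P(R_i-R_i'>\epsilon)=\alpha_i/2$, and likewise on the left. So $1-p_{ii}\le\alpha_i/\gamma$.

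For $i<j$, each of the events $\{R_i\ge s_i,\ R_j\in Z_i\}$ and $\{R_j\le t_j,\ R_i\in Z_j\}$ implies $R_j\le R_i+\epsilon$. Here we read $Z_i$ as empty if class $i$ is not tight. The intersection of the two events has probability at most $p_{ij}p_{ji}$. Therefore
$$\beta_{ij}\ge(1-\gamma)(p_{ij}+p_{ji})-p_{ij}p_{ji}\ge(1-\gamma)\big[p_{ij}(1-p_{ij})+p_{ji}(1-p_{ji})\big].$$
One error probability thus pays for both cuts, which is the source of the sharp constant. Summing gives
$$\mathbb E\alpha_g\le\Big(1+\frac1\gamma\Big)\alpha+\frac{m\beta}{2k(1-\gamma)}.\tag{7}$$

**The score tracks utility.** Let $d=|S(R)-U|$ and $D=\mathbb Ed$. For a response in class $j$, the ideal value of $h_{Z_i}$ is $1$, $\frac12$ or $0$ according as $i<j$, $i=j$ or $i>j$. These ideal values sum to $j-\frac12$.

For tight $i<j$, a deviation from the ideal value means $R_j\le s_i+\epsilon$. This has probability at most $\beta_{ij}/(1-\gamma)\le2\beta_{ij}$. The case $i>j$ is symmetric, and for $i=j$ the probability is at most $\alpha_j/\gamma$. Each class that is not tight changes the sum by at most 1. Hence
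$$D\le2(m-1)\beta+\frac\alpha\gamma+\frac{m\alpha}{2\gamma^2}\le\frac{2m\ell}{\gamma^2}.\tag{8}$$

**Merging.** Write $S=S(R)$, $S'=S(R')$ and $d'=|S'-U'|$. Let $K(z)=(1-|z|/k)_+$. By (4), a pair is merged with probability $K(S-S')$. Since $K$ is $1/k$-Lipschitz and vanishes outside $(-k,k)$,
$$K(S-S')\le K(U-U')+\frac{d+d'}k\,\mathbf 1\{|S-S'|<k\}.$$
For the first term,
$$\mathbb E\big[K(U-U')\mathbf 1\{U\ne U'\}\big]\le\frac1m\sum_{z\in\mathbb Z\setminus\{0\}}K(z)=\frac{k-1}m.$$
For the second term, every real $s$ satisfies
$$P(|S'-s|<k)\le P(|U'-s|<2k)+P(d'>k)\le\frac{4k}m+\frac Dk.$$
By independence and symmetry, the second term has mean at most $8D/m+2(D/k)^2$. Since $1-\kappa=1-1/m\ge1/2$, inequality (1) gives
$$\mathbb E\beta_g\le\beta+\frac{k-1}{m-1}+\frac{16D}m+\frac{4D^2}{k^2}.\tag{9}$$
Average (7) and (9), and use (8), $\alpha+\beta\le2\ell$ and $1+1/\gamma\le1/\gamma^2$. ∎

## D Proof of Theorem 4.1 (The Gaussian transition)

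Let $\overline\Phi$ be the standard normal tail. We use two standard facts: $\overline\Phi(x+y)\le e^{-y^2/2}\,\overline\Phi(x)$ for $x,y\ge0$, and $\log\overline\Phi(x)\sim-x^2/2$ as $x\to\infty$. Put $\omega=2\overline\Phi(\rho/2)$. This is the integral of the minimum of two adjacent class densities.

### D.1 The best discretization

**Proposition D.1.** *For $\rho\ge2$ and $m\ge2$,*
$$\tfrac1{32}\min\{\omega,\sqrt{\omega/m}\}\le L_{\rm disc}\le7\min\{\omega,\sqrt{\omega/m}\}.$$

**Proof.** For the upper bound, let $\widehat U$ be the integer nearest to $R$. The error $\zeta=\widehat U-U$ is independent of $U$, and
$$\mathbb E|\zeta|=2\sum_{j\ge1}\overline\Phi\big((j-\tfrac12)\rho\big)\le2\omega.$$
Take $g=\lfloor\widehat U/k+V\rfloor$. By (4), $\mathbb E\alpha_g\le4\omega/k$.

An error on a pair with $U<U'$ requires $U'-U\le k-1+|\zeta|+|\zeta'|$. Each value of $U'-U$ has conditional probability at most $2/m$. So
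$$L_{\rm disc}\le\frac{2\omega}k+\frac{k-1+4\omega}m.$$
Choose $k=\lceil\sqrt{\omega m}\rceil$. The right side is at most $4\omega$ if $\omega m\le1$, and at most $7\sqrt{\omega/m}$ otherwise.

For the lower bound, fix $g$. Let $y_i$ be a most likely label in class $i$, and let $q_i$ be its probability. A pair in class $i$ is split with probability at least $1-q_i$.

Call $i<m$ a break if $y_i\ne y_{i+1}$ or $\min\{q_i,q_{i+1}\}<1/2$. In the first case, every reward receives a label different from $y_i$ or different from $y_{i+1}$, so $(1-q_i)+(1-q_{i+1})\ge\omega$. In the second case this sum is at least $1/2\ge\omega/2$.

Suppose the breaks leave $b$ runs, of lengths $n_1,\dots,n_b$. Responses from two classes in one run are merged with probability at least $1/4$. Hence
$$\alpha_g\ge\frac{(b-1)\omega}{4m},\qquad\beta_g\ge\frac{\sum_jn_j(n_j-1)}{4m(m-1)}\ge\frac{m-b}{4b(m-1)}.$$
If $b=1$, then $\beta_g\ge1/4$. If $b>m/2$, then $\alpha_g\ge\omega/16$. If $2\le b\le m/2$, then
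$$\alpha_g+\beta_g\ge\frac{b\omega}{8m}+\frac1{8b}\ge\frac14\sqrt{\omega/m}.\qquad∎$$

Since $\log\omega\sim-\rho^2/8$, this proves both claims about $L_{\rm disc}$ in Theorem 4.1.

### D.2 The best tolerance

At tolerance $\epsilon$, we have $\alpha=2\overline\Phi(\epsilon\rho/\sqrt2)$ and
$$\frac2m\,\overline\Phi\Big(\frac{(1-\epsilon)\rho}{\sqrt2}\Big)\le\beta\le\frac2m\sum_{j\ge1}\overline\Phi\Big(\frac{(j-\epsilon)\rho}{\sqrt2}\Big).$$
For $\rho\ge2$, the sum is at most $\epsilon+1$. When $\epsilon\le1$, it is also at most twice its first term. We say that a quantity has *exponent* $c$ if it equals $e^{-(c+o(1))\rho^2}$.

**Case 1: $\xi\le1/4$.** Take $\epsilon^*=\frac12+2\xi$. Then $\alpha$ has exponent $(\epsilon^*)^2/4$ and $\beta$ has exponent $\xi+(1-\epsilon^*)^2/4$. Both equal $(\frac14+\xi)^2$.

**Case 2: $\xi\ge1/4$.** Take $\epsilon^*=2\sqrt\xi\ge1$. Then $1/m\le\beta\le2(\epsilon^*+1)/m$, and both $\alpha$ and $\beta$ have exponent $\xi$.

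As $\epsilon$ grows, $\alpha$ decreases and $\beta$ increases. So every tolerance has loss at least $\frac12\min\{\alpha(\epsilon^*),\beta(\epsilon^*)\}$, and $L_{\rm raw}$ has the stated exponent.

For fixed $\rho$, take $\epsilon=2\sqrt{\log m}/\rho$. Then $\alpha\le1/m$ and $\beta\le2(\epsilon+1)/m$, which gives $L_{\rm raw}=O(\sqrt{\log m}/m)$.

### D.3 Comparing the exponents

For $\xi\le1/8$, the discretized exponent is $1/8$. The raw exponent $(\frac14+\xi)^2$ crosses this value at $\xi=(\sqrt2-1)/4<1/8$.

For $1/8\le\xi\le1/4$, the raw exponent exceeds the discretized one by $\xi^2$. For $\xi\ge1/4$, it exceeds it by $\xi/2-1/16>0$. ∎
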